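\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\err}{\operatorname{err}_n}

\begin{document}

\begin{center}
{\Large\textbf{The exact price of a single sample fraction in tail estimation for randomly right-truncated data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We ask how well the extreme value index of a randomly right-truncated variable can be estimated from the top $k+1$ order statistics of each of the two observed samples. For Pareto-type tails whose second-order terms lie in known power envelopes, and for $(\log n)^7\le k=o(n)$, we find the local asymptotic minimax length of equal-tailed confidence intervals, with its exact constant. When the truncation law has the slower envelope, this length stalls over a polynomial range of $k$ and then decreases again. The estimator of Benchaira, Meraghni and Necir is exactly optimal for small $k$, but its worst-case error never gets below the order of this plateau. Although the tail copula vanishes, observing its empirical version can improve the rate by a power of $n$; we find the improved rate up to a logarithm. For the excess-of-loss premium at high retention levels, with a finite mean and with $k$ small enough for the bias to be negligible, we obtain a sharp logarithmic penalty.

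\section{\textbf{Introduction}}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables with continuous distribution functions (df's) $\bF$ and $\bG$. A pair is recorded only if $\mathbf X\le\mathbf Y$, an event of probability $p>0$, and the number of lost pairs is unknown. Given their number $n$, the recorded pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$. Writing $\ol\bG=1-\bG$, the marginal df's $F,G$ and the function $C(x):=P(X\le x\le Y)$ satisfy
\[
dF=p^{-1}\ol\bG\,d\bF,\qquad dG=p^{-1}\bF\,d\bG,\qquad C=p^{-1}\bF\,\ol\bG .
\]
We write $C_n$ for the empirical version of $C$. If $\ol\bF$ and $\ol\bG$ vary regularly with indices $-1/\gamma_1$ and $-1/\gamma_2$, then $F$ and $G$ have extreme value indices $\gamma$ and $\gamma_2$, where $1/\gamma=1/\gamma_1+1/\gamma_2$.\medskip

\noindent Gardes and Stupfler (2015) used this relation to estimate $\gamma_1$ from the Hill estimators $\wh\gamma(k)$ of the $X$-sample and $\wh\gamma_2(k')$ of the $Y$-sample. Benchaira, Meraghni and Necir (2015) advocated a single sample fraction, that is,
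\begin{equation}\label{bmn}
\frac1{\wh\gamma_1(k)}:=\frac1{\wh\gamma(k)}-\frac1{\wh\gamma_2(k)} .
\end{equation}
They expressed the limit law through the tail copula $R$ of $(X,Y)$ and built confidence intervals from its empirical version
\[
\wh R(x,y):=\frac1k\sum_{i=1}^n\one\big(X_i\ge X_{n-[kx]:n},\,Y_i\ge Y_{n-[ky]:n}\big),\qquad 0\le x,y\le1 .
\]
Stupfler (2019) revisited the limit law through the joint convergence of marginal Hill estimators. In fact $R\equiv0$, because $P(X>x\mid Y)\le\ol\bF(x)$. We claim no novelty for this fact or for that limit law. For $\gamma_1<\gamma_2$, Worms and Worms (2016) and Benchaira et al.\ (2016) derived estimators from the product-limit estimator of Lynden-Bell (1971), and their bias involves $\bF$ only. These have one tuning parameter, but they use all the $Y_i$ above $X_{n-k:n}$, which are far more than $k$.\medskip

\noindent How much better than \eqref{bmn} can one do with the same data? Call \emph{$k$-estimator} any function, possibly randomized, of
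\[
\mathcal T_k:=\big(X_{n-i:n},\,Y_{n-i:n}\big)_{0\le i\le k}.
\]
This covers \eqref{bmn}, the Gardes--Stupfler estimator with both fractions at most $k$, and all weightings, bias corrections and threshold choices computed from $\mathcal T_k$. We determine the best worst-case accuracy of $k$-estimators over local second-order envelope classes, for $(\log n)^7\le k=o(n)$. It is of order $j_n^{-1/2}$, where
\begin{equation}\label{jn}
j_n:=\min\{k,\ k_1,\ \max(k_2,m)\}.
\end{equation}
Here $k_1$ and $k_2$ are the sample fractions at which the biases due to $\bF$ and $\bG$ start to matter in the $X$-sample, and $m\asymp n(k/n)^{\gamma_2/\gamma}$ is the typical number of $X_i$ above $Y_{n-k:n}$. Theorem \ref{main} gives the exact constant, including all transitions between regimes. The reason for \eqref{jn} is that the top $Y_i$ lie far beyond most of the top $X_i$. They reveal the distortion caused by $\bG$ only for the $m$ largest $X_i$.\medskip

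\noindent For complete data, optimal rates go back to Hall and Welsh (1984); see also Novak (2014) and Carpentier and Kim (2015). Closest to our work is Drees (2001), who obtained minimax bounds under zero-one loss and for fixed-length intervals over envelope classes. Zhou (2026) bounds the length of intervals based on the top observations of one complete sample. We know of no published lower bound for the two-sample problem above. Matching a hardest pair of models with a linear estimator is the method of Donoho (1994), and in two of the four regimes our weights reduce to the optimal kernel of Cs\"org\H{o}, Deheuvels and Mason (1985).\medskip

\noindent Section 2 states the results on $\gamma_1$, and Section 3 works out an example. Section 4 treats the reinsurance premium. Section 5 contains the proofs, which rely on six lemmas proved in the Appendix.

\section{\textbf{Main results}}

\noindent We work with $S:=\log X$ and $T:=\log Y$, and set
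\[
a:=1/\gamma_1,\quad b:=1/\gamma_2,\quad c:=a+b,\quad K(s):=\bF(e^s),\quad D(s):=\ol\bG(e^s)/p .
\]
Thus $(S,T)$ has law $\one(s\le y)\,dK(s)\,(-dD(y))$. Fix positive constants $\beta_1,\beta_2,L_1,L_2$. Let $\M$ be the set of models $P$ such that, on $[0,\infty)$, $K$ has a density $f$ and
\begin{equation}\label{model}
f(s)=aA\exp\Big\{-as+\int_s^\infty\eta_1\Big\},\qquad
D(s)=B\exp\Big\{-bs+\int_s^\infty\eta_2\Big\},
\end{equation}
for some measurable functions with $|\eta_i(s)|\le L_ie^{-\beta_is}$. Denote the parameters of $P$ by $\theta(P)=(a_P,b_P,A_P,B_P)$. Throughout, $\theta=(a,b,A,B)\in(0,\infty)^2\times(0,1)^2$ is fixed, and
\[
\M_n(\theta):=\{P\in\M:\ |\theta(P)-\theta|_\infty\le(\log n)^{-2}\}.
\]
Pareto, Burr and Fr\'echet laws satisfy \eqref{model}, with $A,B<1$ after a change of unit. No order between $\gamma_1$ and $\gamma_2$ is assumed. The deterministic sample fraction $k=k_n$ satisfies
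\begin{equation}\label{k}
(\log n)^7\le k=o(n).
\end{equation}
For an estimator $\wt\gamma$ and $\ell>0$, define
\[
\err(\wt\gamma,\ell):=\sup_{P\in\M_n(\theta)}\max\big\{P(\wt\gamma>\gamma_1(P)+\ell),\ P(\wt\gamma<\gamma_1(P)-\ell)\big\}.
\]
So $\err(\wt\gamma,\ell)\le\zeta/2$ means that $\wt\gamma\pm\ell$ is an equal-tailed confidence interval of level $1-\zeta$. Fix $\zeta\in(0,1)$ and let $\Phi(-z)=\zeta/2$, with $\Phi$ the standard normal df. For $i=1,2$, put
\[
\kappa:=\frac{aAB}{c},\quad m:=n\kappa\Big(\frac k{nB}\Big)^{c/b},\quad \rho_i:=\frac{\beta_i}c,\quad \lambda_i:=\frac{L_i\kappa^{-\rho_i}}{1+\rho_i},\quad k_i:=n^{2\rho_i/(1+2\rho_i)} .
\]
The next function measures the bias that cannot be removed at the $j$th largest $X_i$:
\[
g(j):=\lambda_1(j/n)^{\rho_1}+\lambda_2(j/n)^{\rho_2}\big(1-(m/j)^{1+\rho_2}\big)_+ .
\]
Finally, let $J(d):=c^{-2}\int_0^k(d-g(j))_+^2\,dj$ and
\begin{equation}\label{omega}
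\omega_n:=\max\big\{d+d':\ d,d'\ge0,\ J(d)+kd'^2/b^2\le z^2\big\},\qquad \ell_n:=\gamma_1^2\,\omega_n .
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{k}.
\begin{itemize}
\item[(i)] Every sequence of $k$-estimators $\wt\gamma$ satisfies, for all $0<\alpha<1$,
\[
\liminf_{n\to\infty}\err(\wt\gamma,\alpha\ell_n)\ge\Phi(-\alpha z)>\zeta/2 .
\]
\item[(ii)] There is a randomized $k$-estimator $\wh\gamma_1^{\,*}$, depending on $\zeta$ and on the $\beta_i,L_i$ but not on $\theta$, such that $\limsup_{n\to\infty}\err(\wh\gamma_1^{\,*},\ell_n)\le\zeta/2$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{regimes}
Under \eqref{k}, $\ell_n\asymp j_n^{-1/2}$. If moreover $\beta_2<\beta_1$, then
\[
\omega_n\sim
\begin{cases}
z\sqrt{(c^2+b^2)/k}&\text{if }k\ll k_2,\\
\Omega_2/\sqrt{k_2}&\text{if }m\ll k_2\ll k,\\
zc/\sqrt m&\text{if }k_2\ll m\ll k_1,\\
\Omega_1/\sqrt{k_1}&\text{if }k_1\ll m,
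\end{cases}
\]
where $x_n\ll y_n$ means $x_n/y_n\to0$, and
\[
\Omega_i:=\lambda_i^{1/(1+2\rho_i)}\Big\{\frac{z^2c^2(1+\rho_i)(1+2\rho_i)}{2\rho_i^2}\Big\}^{\rho_i/(1+2\rho_i)} .
\]
\end{corollary}

\noindent The second regime is a plateau. Throughout $k_2\ll k\ll n^{a/c}k_2^{b/c}$, more order statistics do not even improve the constant. We now locate the estimator \eqref{bmn} on this scale.

\begin{corollary}\label{ratio}
Assume \eqref{k}.
\begin{itemize}
\item[(i)] If $k\ll\min(k_1,k_2)$ and $\sqrt k\,(k/n)^{a/b}\to0$, then $\err(\wh\gamma_1(k),\ell_n)\to\zeta/2$.
\item[(ii)] There are $P\in\M$ with $\theta(P)=\theta$, and $\epsilon>0$, both independent of $k$, such that
\[
\liminf_{n\to\infty}P\big(\wh\gamma_1(k)<\gamma_1-\epsilon k_2^{-1/2}\big)\ge1/3 .
\]
\end{itemize}
\end{corollary}

\begin{remark}
In (i), $\sqrt k(\wh\gamma_1(k)-\gamma_1)$ has limiting variance $\gamma_1^4(\gamma^{-2}+\gamma_2^{-2})$. This agrees with the Gaussian representation of Benchaira et al.\ (2015) for $R\equiv0$. The formula printed in their Corollary 2.1 gives twice this value.
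\end{remark}

\noindent A lower bound for all $k$-estimators needs much more than $R\equiv0$. The next inequality provides it, with no assumption on the tails.

\begin{theorem}\label{indep}
Let $\bF,\bG$ be continuous, $p>0$ and $\bF(x)>0$. Let $\xi$ be the point process of the $X_i$ exceeding $x$, and let $\mathcal P$ be the law of the Poisson process on $(x,\infty)$ with intensity $n\,dF$. For every $n$, the relative entropy satisfies
\[
\mathrm{KL}\big(\mathcal L(\xi,Y_1,\dots,Y_n)\ \big\|\ \mathcal P\otimes G^{\otimes n}\big)\le-\log\bF(x).
\]
In particular, if $\bG$ has unbounded support and $k=o(n)$, the top $k+1$ values of the $X$-sample are asymptotically independent, in total variation, of the whole $Y$-sample.
\end{theorem}

\noindent The proof uses the counting-process form of the likelihood, as in Keiding and Gill (1990). Related Poisson approximations for general independent summands are in Roos (1999).\medskip

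\noindent Since $R\equiv0$, one might expect $\wh R$ to be useless. This is not so. Observing $\wh R$ amounts to knowing which entries of $\mathcal T_k$ come from the same pair, and it changes the rate. Put
\[
m^*:=\min\big\{k(k/n)^{a/c},\ k^{2\beta_1/(a+2\beta_1)}\big\},\qquad j_n^*:=\min\{k,\ k_1,\ \max(k_2,m^*)\}.
\]

\begin{theorem}\label{copula}
Assume \eqref{k}, and consider possibly randomized estimators based on $(\mathcal T_k,\wh R)$.
\begin{itemize}
\item[(i)] One of them has error $O_P((j_n^*)^{-1/2})$, uniformly over $\M_n(\theta)$.
\item[(ii)] If $\delta_n\sqrt{j_n^*}\,\log n\to0$, each of them satisfies $\liminf_{n\to\infty}\err(\wt\gamma,\delta_n)\ge1/2$.
\end{itemize}
\end{theorem}

\section{\textbf{An example}}

\noindent Take $\gamma_1=1/2$, $\gamma_2=1$, $\beta_1=3/2$ and $\beta_2=1/2$. These are the parameters of the Burr tails $\ol\bF(x)=(1+x^{3/2})^{-4/3}$ and $\ol\bG(y)=(1+y^{1/2})^{-2}$. Then $k_1=n^{1/2}$, $k_2=n^{1/4}$ and $m\asymp k^3/n^2$. For $k=[n^x]$, the minimax error is $n^{-r+o(1)}$, with $r$ as follows.
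\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccc}
x&(0,\frac14]&[\frac14,\frac{11}{20}]&[\frac{11}{20},\frac58]&[\frac58,\frac34]&[\frac34,\frac56]&[\frac56,1)\\\hline
\mathcal T_k&\frac x2&\frac18&\frac18&\frac18&\frac{3x-2}2&\frac14\\
(\mathcal T_k,\wh R)&\frac x2&\frac18&\frac{5x-2}6&\frac{3x}{10}&\frac{3x}{10}&\frac14
\end{array}
\]
The estimator \eqref{bmn} has the optimal constant for $x<1/4$, and its worst-case exponent never exceeds $1/8$. No $k$-estimator has a larger exponent until $x>3/4$. At $x=3/4$, the empirical tail copula raises the exponent from $1/8$ to $9/40$.

\section{\textbf{Application: excess-of-loss reinsurance premium}}

\noindent Suppose that $\gamma_1<1$, and let $\Pi(x):=\int_x^\infty\ol\bF(y)\,dy$ be the net premium at retention level $x$. For $\gamma_1<\gamma_2$ and $x$ of the order of $X_{n-k:n}$, Benchaira et al.\ (2015) estimate $\Pi(x)$ with relative error of order $k^{-1/2}$. Their estimator evaluates $C_n$ at the top $X_i$, which requires about $n^{a/c}k^{b/c}$ of the $Y_i$. We show that $\mathcal T_k$ alone cannot give this rate. Define $u$ and $t$, the approximate locations of $S_{n-k:n}$ and $T_{n-k:n}$, by
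\begin{equation}\label{ut}
n\kappa e^{-cu}=k=nBe^{-bt}.
\end{equation}
We also need the following estimator of $b$:
\begin{equation}\label{bhat}
\wh b(\tau):=\frac{\#\{i:T_i>\tau\}}{\sum_i(T_i-\tau)_+-\sum_i(S_i-\tau)_+}.
\end{equation}
With $\wh c:=1/\wh\gamma(k)$, $\wh b:=\wh b(T_{n-k:n})$, $\wh a:=\wh c-\wh b$ and $\wh m:=\#\{i:X_i>Y_{n-k:n}\}$, let
\[
\wh\Pi(x):=\frac{x}{\wh a-1}\cdot\frac{\wh c\,k}{\wh a\,k+\wh b\,\wh m}\Big(\frac x{X_{n-k:n}}\Big)^{-\wh c}\Big(\frac x{Y_{n-k:n}}\Big)^{\wh b}.
\]
This $k$-estimator is a ratio of two extrapolations in the manner of Weissman (1978).

\begin{theorem}\label{premium}
Assume \eqref{k}, $\gamma_1<1$, $k\ll\min(k_1,k_2)$ and $\log x_n\ge u-O(1)$. Put
\[
\sigma_n^2:=k^{-1}\big\{c^2(\log x_n-u)^2+b^2(\log x_n-t)^2\big\}.
\]
For all $z>0$, every sequence of positive $k$-estimators $\wt\Pi$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\M_n(\theta)}\ \max_\pm P\Big(\pm\log\frac{\wt\Pi}{\Pi(x_n)}>z\sigma_n\Big)\ge\Phi(-z).
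\]
The bound is attained: $\sigma_n^{-1}\log\{\wh\Pi(x_n)/\Pi(x_n)\}\overset{\mathcal D}\to\mathcal N(0,1)$, uniformly over $\M_n(\theta)$.
\end{theorem}

\noindent Since $t-u\asymp\log(n/k)$, the error is at least of order $\log(n/k)/\sqrt k$ at every such retention level. If $x_n\asymp e^u$, then $\sigma_n\sim(\gamma/\gamma_1)\log(n/k)/\sqrt k$.

\section{\textbf{Proofs}}

\noindent Uniform statements are proved along an arbitrary sequence $P=P_n\in\M_n(\theta)$. We write $\lesssim$ for inequality up to a constant, $\beta:=\min(\beta_1,\beta_2)$, and
\[
N(s):=n\kappa e^{-cs},\quad K_0(s):=1-Ae^{-as},\quad f_0:=K_0',\quad D_0(s):=Be^{-bs}.
\]
Thus $nf_0D_0=cN$, $N(u)=k$, $N(t)=m$ and $t=(c/b)u+O(1)$. In particular, $t>u$ for large $n$. Let
\[
\Gamma_1(s):=L_1e^{-\beta_1s},\quad \Gamma_2(s):=L_2e^{-\beta_2s}\one(s\le t),\quad \Gamma:=\Gamma_1+\Gamma_2,
\]
and $\ol\Gamma(s):=\int_0^\infty ce^{-cy}\Gamma(s+y)\,dy$. Direct calculation gives
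\begin{equation}\label{Gamma}
\ol\Gamma=g\circ N\le\Gamma,\qquad \ol\Gamma{}'=c(\ol\Gamma-\Gamma),\qquad \ol\Gamma(s+y)\le e^{-\beta y}\,\ol\Gamma(s)\quad(y\ge0).
\end{equation}
From now on $(d,d')$ is the maximizer in \eqref{omega}, and
\[
v:=\inf\{s\ge u:\ol\Gamma(s)\le d\},\qquad t':=\max(t,v),\qquad w(s):=\int_v^{\max(s,v)}(1-\ol\Gamma/d),
\]
\[
\mu:=\int w'N,\qquad V:=\int w'^2N .
\]
Since $w(v)=0$ and $(\ol\Gamma N)'=-c\Gamma N$, integration by parts yields
\begin{equation}\label{parts}
\int w\,cN=\mu,\qquad\int(w'-cw)^2N=V,\qquad\int w\,\Gamma\,cN=\int w'\,\ol\Gamma N=d(\mu-V).
\end{equation}
All these objects are functions of $(\theta,k)$, and Lemma \ref{opt} gives their orders of magnitude. We shall also compute them with $k$ replaced by $\ol k:=(1+\epsilon_n)k$ or $\underline k:=(1-\epsilon_n)k$, where $\epsilon_n:=(\log(n/k))^{-1/2}$.

\subsection{Proof of Theorem \ref{main}(i)}
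Compute all objects from $(\theta,\ol k)$. By Lemma \ref{stable}, $\omega:=d+d'\sim\omega_n$.\medskip

\noindent\emph{Step 1: two models.} Let $\chi:=\min(1,d/\Gamma)$ on $[0,v]$ and $\chi:=1$ on $(v,\infty)$. Put
\[
\eta_i^\pm:=\mp\chi\Gamma_i,\qquad h:=d\,(w-w'/c).
\]
The $\eta_i^\pm$ lie within the envelopes and tend to zero uniformly. We claim that $h$ is absolutely continuous on $(u,\infty)$, with $h'=d-\chi\Gamma$. On $(v,\infty)$ this follows from \eqref{Gamma}. If $v>u$, then $\ol\Gamma(v)=d$, so $h(v+)=0$. Also $\Gamma\ge\ol\Gamma\ge d$ on $(u,v)$, so both sides vanish there. This proves the claim.

For $s\ge0$, define
\begin{align*}
\wt D_\pm(s)&:=D_0(s)\exp\Big\{\pm d'(s-t)+\int_s^\infty\eta_2^\pm\Big\},\\
\wt f_\pm(s)&:=f_0(s)\exp\Big\{\nu_\pm\mp\omega s+\int_s^\infty\eta_1^\pm\Big\}.
\end{align*}
On $(u,\infty)$, the logarithmic derivative of $\wt f_\pm\wt D_\pm$ is $-c\mp h'$. We may therefore choose the constants $\nu_\pm$ so that
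\begin{equation}\label{intS}
n\wt f_\pm\wt D_\pm=cNe^{\mp h}\quad\text{on }(u,\infty).
\end{equation}
By \eqref{Gamma}, $\int_v^\infty\Gamma=\int_v^\infty\ol\Gamma+\ol\Gamma(v)/c=O(d)$. Evaluating \eqref{intS} at $v+$ then gives $\nu_\pm=O(\omega\log n)$.

For $s>t$, we have $\wt f_\pm=f_0\exp\{\mp h\mp d'(s-t)\}$ and $|h(s)|\le d(s-v+1/c)\one(s>v)$. As $\omega\log n\to0$, the function $\Delta_\pm(s):=\int_t^s(\wt f_\pm-f_0)$ satisfies
\begin{equation}\label{Delta}
|\Delta_\pm(s)|\lesssim d'e^{-at}+d\,(1+t'-v)\,e^{-at'}\one(s>t').
\end{equation}
Set $\vartheta_\pm:=1+\Delta_\pm(\infty)$, $f_\pm:=\wt f_\pm/\vartheta_\pm$ and $D_\pm:=\vartheta_\pm\wt D_\pm$. These functions have the form \eqref{model}, with parameters $\theta+O(\omega\log n)=\theta+o((\log n)^{-2})$. By Lemma \ref{complete}, they come from models $P_\pm\in\M_n(\theta)$. For these models,
\[
a_{P_\pm}=a\pm\omega,\qquad \vartheta_\pm K_\pm=K_0+\Delta_\pm\quad\text{on }(t,\infty).
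\]

\noindent\emph{Step 2: reduction to Poisson processes.} By Lemma \ref{hill}(i), with probability tending to one, $\mathcal T_k$ is a function of the two unpaired point sets $\{S_i:S_i>u\}$ and $\{T_i:T_i>t\}$. Recall that the total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ (Barbour and Hall, 1984). Together with Theorem \ref{indep} and Pinsker's inequality, this shows that under $P_\pm$ the two sets are within total variation distance
\[
\big\{-\tfrac12\log K_\pm(u)\big\}^{1/2}+P_\pm(T>t)=o(1)
\]
of two independent Poisson processes. The first has intensity \eqref{intS}. The second has intensity
\[
-nK_\pm D_\pm'=\Lambda e^{\pm\psi}\,(1+O(d'^2))\,(1+\Delta_\pm/K_0),
\]
where $\Lambda(s):=\ol k\,b\,e^{-b(s-t)}K_0(s)$ and $\psi(s):=d'(s-t-1/b)$. By \eqref{Delta}, the squared $L^2$ distance between the square roots of this intensity and of $\Lambda e^{\pm\psi}$ is at most a constant times
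\[
kd'^4+kd'^2e^{-2at}+d^2N(v)\,(1+t'-v)^2e^{-c(t'-v)}e^{-at'} .
\]
This tends to zero, because $kd'^2$ and $d^2N(v)$ are bounded and $t\to\infty$.\medskip

\noindent\emph{Step 3: testing.} By \eqref{parts} and Lemma \ref{opt},
\[
\int_u^\infty h^2cN+\int_t^\infty\psi^2\Lambda=d^2V/c+\ol k\,d'^2/b^2+o(1)\to z^2 .
\]
The corresponding integrals of $|h|^3e^{|h|}$ and $|\psi|^3e^{|\psi|}$ are $O(\omega)$. Apply Lemma \ref{poisson} on the disjoint union of the two half-lines. It shows that, for any test between $P_+$ and $P_-$ based on $\mathcal T_k$, the error probabilities add up to at least $2\Phi(-z)+o(1)$.

Now $\gamma_1(P_-)-\gamma_1(P_+)\sim2\ell_n$. Comparing $\wt\gamma$ with the midpoint of these two values gives $\liminf\err(\wt\gamma,\alpha\ell_n)\ge\Phi(-z)$ for every $\alpha<1$. Finally, let $\alpha<\alpha'<1$. Since $J(\alpha'y)\le\alpha'^2J(y)$, replacing $z$ by $\alpha'z$ multiplies $\ell_n$ by at least $\alpha'$. The bound just proved therefore improves to $\Phi(-\alpha'z)$. Let $\alpha'\downarrow\alpha$.\hfill$\square$

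\subsection{Proof of Theorem \ref{main}(ii)}
Suppose first that a deterministic working value $\theta_n=\theta+O((\log n)^{-2})$ is available. In Steps 1--3, all objects without the subscript $P$, including $a,b,c$, are computed from $(\theta_n,\underline k)$, while $f,K,D,\eta_i$ belong to the true model $P$. Put
\[
M:=\sqrt{\log n},\quad I:=[v,v+M],\quad \tau:=\max(t,v+M),
\]
\[
W(s):=w(s)\min\{1,(v+M-s)_+\}.
\]
Let $\wh Q$ be the product-limit estimator of $Q(s):=D(s)/D(t')$ from Lemma \ref{pl}. Set $\wh q(s):=1$ for $s\le t'$ and $\wh q(s):=e^{-b(s-t')}/\wh Q(s)$ for $s>t'$, and define $q$ in the same way from $Q$. Our estimator of $a_P$ is
\[
\wh a^*:=\frac{\sum_i\big\{W'(S_i)-W(S_i)\big[\wh b(\tau)\one(S_i\le t)+b\,\one(S_i>t)\big]\big\}\wh q(S_i)}{\sum_iW(S_i)\wh q(S_i)},
\]
where the sums run over $S_i\in I$, and $\wh\gamma_1^{\,*}:=1/\wh a^*$. It involves only the unpaired values $S_i>u$ and $T_i>t$. It is thus a function of $\mathcal T_k$ on the event $\{S_{n-k:n}<u,\ T_{n-k:n}<t\}$, whose probability tends to one by Lemma \ref{hill}(i). Outside this event, or if the formula is undefined, set $\wh\gamma_1^{\,*}:=1$.\medskip

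\noindent\emph{Step 1: the weights.} If $t'\ge v+M$, then $\wh q=q=1$ on $I$. Otherwise, the number $r_n(t')$ in Lemma \ref{pl} is binomial with mean $nK(t')D(t')\gtrsim N(v)e^{av-bM}$, and $Q\gtrsim e^{-bM}$ on $[t',v+M]$. As $v\asymp\log n$ and $N(v)\asymp d^{-2}$, that lemma gives
\[
\sup_I|\wh q/q-1|=O_P\big(d\,e^{-av/2+3bM/2}\big)=o_P(d).
\]
Uniformly on $I$, we have $q\to1$ and $nfD/(cN)\to1$. By \eqref{parts} and Chebyshev's inequality, $\sum_i(Wq)(S_i)=\mu(1+o_P(1))$. Also $\sum_i(W+|W'|)(S_i)=O_P(\mu)$. With
\[
\varphi(s):=\big\{W'(s)-W(s)\big[a_P+b_P\one(s\le t)+b\,\one(s>t)\big]\big\}q(s),
\]
it follows that
\begin{equation}\label{expand}
\wh a^*-a_P=\frac{1+o_P(1)}\mu\Big\{\sum_i\varphi(S_i)-(\wh b(\tau)-b_P)\sum_{S_i\le t}W(S_i)\Big\}+o_P(d).
\end{equation}

\noindent\emph{Step 2: the first sum.} On $I$,
\[
(\log(qfD))'=-\big[a_P+b_P\one(s\le t)+b\,\one(s>t)\big]-\eta,\qquad\eta:=\eta_1+\eta_2\one(s\le t).
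\]
So the weights remove $\eta_2$ beyond $t$, and $|\eta|\le\Gamma$. As $W$ vanishes at both ends of $I$, integration by parts gives $\E\varphi(S)=\E(Wq\eta)(S)$. By \eqref{parts},
\[
|n\E\varphi(S)|\le(1+o(1))\,d(\mu-V),\qquad n\operatorname{Var}\varphi(S)\sim cV,\qquad n\E|\varphi(S)|^3=O(V).
\]
Since $V\to\infty$, Lyapunov's theorem applies to $\sum_i\varphi(S_i)$.\medskip

\noindent\emph{Step 3: the second sum.} Let $\pi:=\min\{1,(t-v)_+\}$. Then
\[
\sum_{S_i\le t}W(S_i)=O_P(\pi\mu),\qquad d\ge\ol\Gamma(v)\gtrsim\pi e^{-\beta_2v},\qquad\text{hence}\quad \pi e^{-\beta_2\tau}=o(d).
\]
By passing to subsequences, it suffices to consider two cases.

If $kd^2$ is bounded, then $N(v)\asymp k$, so $v=u+O(1)$ and eventually $t>v+M$. Thus $\tau=t$, $\pi=1$ and $\sum_{S_i\le t}W(S_i)=\mu(1+o_P(1))$. By Lemma \ref{hill}(iii), the second term of \eqref{expand} contributes, up to $o_P(d)$, an asymptotically centred normal variable with variance $b^2/\underline k$. It is asymptotically independent of the first term.

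If $kd^2\to\infty$, then $nP(T>\tau)\gtrsim\min\{k,N(v)e^{av-bM}\}\gg d^{-2}$. By Lemma \ref{hill}(iii), the second term contributes $o_P(d)$. In this case also $b^2/\underline k=o(d^2)$.

In both cases,
\[
\wh a^*-a_P=\xi_n+\sigma Z_n+o_P(d),\qquad|\xi_n|\le d(1-V/\mu),\qquad\sigma^2:=cV/\mu^2+b^2/\underline k,
\]
where $\xi_n$ is deterministic and $Z_n\overset{\mathcal D}\to\mathcal N(0,1)$. Equations \eqref{kkt} give
\[
\sigma^2=\frac c{d\mu}\Big(\frac{dV}\mu+d'\Big),\qquad z^2=\frac{d\mu}c\Big(\frac{dV}\mu+d'\Big).
\]
Hence $z\sigma=dV/\mu+d'\asymp d$, and $|\xi_n|+z\sigma\le d+d'$. By Lemma \ref{stable}, $d+d'\sim\omega_n$. The delta method now gives the assertion. The sequences $P_n$ and $\theta_n$ were arbitrary, so it holds uniformly in both.\medskip

\noindent\emph{Step 4: removing the working value.} Take $j:=[(\log n)^7]\le k$. Estimate $c_P,b_P,\kappa_P,B_P$ by
\[
\wt c:=1/\wh\gamma(j),\qquad \wt b:=1/\wh\gamma_2(j),\qquad (j/n)X_{n-j:n}^{\wt c},\qquad (j/n)Y_{n-j:n}^{\wt b}.
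\]
Both $n\ol F(X_{n-j:n})$ and $n\ol G(Y_{n-j:n})$ are $j+O_P(\sqrt j)$. By Lemma \ref{hill}(ii), the resulting estimate of $\theta(P)$ has error $O_P(j^{-1/2}\log n)=o_P((\log n)^{-2})$. Round it to the nearest point of the grid $(\log n)^{-2}(U+\mathbb Z^4)$, where $U$ is independent of the data and uniform on $[0,1]^4$, and use this point as $\theta_n$. With probability tending to one, it is the grid point nearest to $\theta(P)$. Given $U$, the latter is deterministic, so Steps 1--3 apply.\hfill$\square$

\subsection{Proof of Corollary \ref{regimes}}
The order of $\ell_n$ is in Lemma \ref{opt}. If $k\ll\min(k_1,k_2)$, then $g(k)=o(k^{-1/2})$, so $J(y/\sqrt k)\to y^2/c^2$ locally uniformly. The Cauchy--Schwarz inequality gives the first formula.

In the other three cases, $d'=O(k^{-1/2})=o(\omega_n)$, so $\omega_n$ is equivalent to the root of $J=z^2$. As $n\to\infty$, $\sqrt{j_n}\,g(j_nx)$ tends to a limit $g_\infty(x)$. This limit is $\lambda_2x^{\rho_2}$ in the second case and $\lambda_1x^{\rho_1}$ in the fourth. In the third, it is $0$ for $x<1$ and $\infty$ for $x>1$. Since $g$ is increasing, dominated convergence gives $J(y/\sqrt{j_n})\to c^{-2}\int_0^\infty(y-g_\infty)_+^2$. It remains to use
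\[
\int_0^\infty(y-\lambda x^\rho)_+^2\,dx=\frac{2\rho^2\,y^{2+1/\rho}\lambda^{-1/\rho}}{(1+\rho)(1+2\rho)}.\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{ratio}}
Part (i) follows from Lemma \ref{hill}(ii) and the first paragraph of the preceding proof.

For (ii), take $\eta_1=0$ and $\eta_2(s)=Le^{-\beta_2s}$, with $L>0$ small enough for Lemma \ref{complete}. By \eqref{hazard}, the hazard rate of $S$ is $c+(1+o(1))Le^{-\beta_2s}/(1+\rho_2)$, while that of $T$ is at most $b+Le^{-\beta_2s}$. Let $\ol E_1,\ol E_2$ be the exponential means in the proof of Lemma \ref{hill}(ii). With probability tending to one, a fixed positive proportion of the top $k$ values $S_i$ exceed $S_{n-k:n}+1$. Hence, for some $\epsilon_1>0$,
\[
\ol E_1/\wh\gamma(k)\ge c+2\epsilon_1(k/n)^{\rho_2},\qquad \ol E_2/\wh\gamma_2(k)\le b+O_P\big((k/n)^{\beta_2/b}\big).
\]
Since $\beta_2/b>\rho_2$, with probability tending to one
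\[
1/\wh\gamma_1(k)-a\ge\epsilon_1(k/n)^{\rho_2}+k^{-1/2}Z_n,\qquad Z_n\overset{\mathcal D}\to\mathcal N(0,c^2+b^2).
\]
For small $\epsilon_1$, the event $Z_n>\epsilon_1$ has limiting probability above $1/3$. Finally, $(k/n)^{\rho_2}+k^{-1/2}\ge k_2^{-1/2}$ for every $k$.\hfill$\square$

\subsection{Proof of Theorem \ref{indep}}
Given the $Y$-sample, the $X_i$ are independent, with laws $\one(y\le Y_i)\,d\bF(y)/\bF(Y_i)$. Let $\nu(y):=\#\{i:Y_i\ge y\}$. Points $x_1>\dots>x_j>x$ can be assigned to distinct admissible indices in $\prod_l(\nu(x_l)-l+1)_+$ ways. So the conditional probability that $\xi$ consists of points at $dx_1,\dots,dx_j$ is
\[
\frac{\bF(x)^{\nu(x)-j}}{\prod_{Y_i\ge x}\bF(Y_i)}\prod_{l=1}^j(\nu(x_l)-l+1)_+\,d\bF(x_l).
\]
At the observed configuration, $\nu(x_l)-l+1=nC_n(x_l)$, and this expression equals
\[
e^{-Z}\prod_{l=1}^jnC_n(x_l)\frac{d\bF(x_l)}{\bF(x_l)},\qquad Z:=\int_x^\infty nC_n\frac{d\bF}\bF .
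\]
Since $dF=C\,d\bF/\bF$, the law $\mathcal P$ has the same form with $C$ in place of $C_n$. Moreover $\E Z=n\ol F(x)$, so the exponential factors cancel in expectation. The relative entropy is therefore
\[
n\,\E\Big[\one(X_1>x)\log\frac{C_n(X_1)}{C(X_1)}\Big].
\]
Given $X_1$, the mean of $nC_n(X_1)$ is $1+(n-1)C(X_1)$. By Jensen's inequality, the relative entropy is at most
\[
n\int_x^\infty\log\Big(1+\frac1{nC}\Big)dF\le\int_x^\infty\frac{dF}C\le-\log\bF(x).
\]
For the last assertion, choose $x$ with $\ol F(x)=\sqrt{(k+1)/n}$. Then $\bF(x)\to1$ and $P(X_{n-k:n}>x)\to1$, and Pinsker's inequality applies.\hfill$\square$

\subsection{Proof of Theorem \ref{copula}}
(i) If $j_n^*=\min(k,k_1,k_2)$, use $\wh\gamma_1^{\,*}$, whose error was shown to be $O_P(j_n^{-1/2})$. Otherwise $j_n^*=\min(k_1,m^*)$. Compute $u,t$ from $(\theta,\underline k)$, and put
\[
s:=\max\{u,(\log j_n^*)/(2\beta_1)\},\qquad y:=\max(t,s+2),
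\]
\[
n_l:=\#\{i:\ s+l-1<S_i\le s+l,\ T_i>y\},\qquad l=1,2 .
\]
By Lemma \ref{hill}(i), these counts are determined by $(\mathcal T_k,\wh R)$ with probability tending to one. They are binomial, with means
\[
nD(y)\int_{s+l-1}^{s+l}f\ \asymp\ \min(ke^{-as},ne^{-cs})\ \gtrsim\ j_n^*.
\]
The last inequality is checked separately for the two possible values of $s$. The factor $D(y)$ cancels in the ratio of the means, whose logarithm is $a_P+O(e^{-\beta_1s})$. Hence $\log(n_1/n_2)=a_P+O_P((j_n^*)^{-1/2})$.\medskip

\noindent(ii) Let $\delta:=\max(3a^2\delta_n,1/n)$, and compute $u,t$ from $(\theta,\ol k)$. By Lemma \ref{hill}(i), with probability tending to one the data are a function of the pairs $(S_i\vee u,T_i\vee t)$. It suffices to find $P_0,P_1\in\M_n(\theta)$, with $a_{P_0}=a$ and $a_{P_1}=a+\delta$, under which the laws of one such pair have squared Hellinger distance $o(1/n)$.

Let $P_0$ extend $(f_0,D_0)$, as in Lemma \ref{complete}. For a large constant $C_0$, define $s_*$ by $e^{-\beta_2s_*}=C_0\delta\log n$, and set
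\[
s_1:=\max\{u,\beta_1^{-1}\log(L_1/\delta)\},\qquad s_2:=\max\{s_1,\min(s_*,t-1)\}.
\]
Let $\phi(s):=\delta(s-s_1)_+$ if $s_1>u$, and $\phi(s):=\delta(s-u)$ if $s_1=u$. Let $\psi$ equal $\phi$ on $[s_1,s_2]$, decrease linearly to zero on $[s_2,s_2+1]$, and vanish elsewhere. Then $\psi=0$ beyond $\min(s_*+1,t)$ and $|\psi'|\lesssim\delta\log n$. Put
\[
\vartheta:=K_0(u)+\int_u^\infty f_0e^{-\phi}=1+O(\delta),\qquad f_1:=f_0e^{-\phi}/\vartheta,\qquad D_1:=\vartheta D_0e^\psi .
\]
Here $\eta_1=\phi'-\delta$ and $\eta_2=-\psi'$ lie within the envelopes when $C_0$ is large. The parameters are $\theta+O(\delta\log n)$, so Lemma \ref{complete} yields $P_1\in\M_n(\theta)$.

We bound $n$ times the squared Hellinger distance in terms of
\[
H_1:=\delta^2\min\{ke^{-as_1},N(s_1)\},\qquad H_2:=\delta^2(1+s_2-s_1)^2N(s_2).
\]
On $\{S\le u,T>t\}$ the two laws agree, because $\vartheta K_1(u)=K_0(u)$. On $\{S>u,T>t\}$ their ratio is $e^{-\phi(s)}$, and the contribution is at most $n\int_u^\infty\phi^2(s)f_0(s)D_0(s\vee t)\,ds\lesssim H_1$. On $\{S>u,T\le t\}$, the density of $S$ is $f(s)(D(s)-D(t))$, and the ratio is
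\[
e^{\psi-\phi}+\frac{e^{-\phi}(e^\psi-1)}{e^{b(t-s)}-1}=1+O\big(\phi\,\one(s>s_2)\big)+O\big(\phi\,e^{-b(t-s)}\big),
\]
because $0\le\psi(s)\le\phi(s)\min(1,t-s)$. This region contributes $O(H_2+H_1)$. The remaining atom has probability tending to one. By the Cauchy--Schwarz inequality, its contribution is at most a constant times the sum of the others.

It remains to show that $H_1+H_2\to0$. The definitions give
\begin{align*}
\delta^2N(s_1)&\lesssim\min\big\{\delta^2k,\ (\delta^2k_1)^{1+c/(2\beta_1)}\big\},\\
\delta^2ke^{-as_1}&\lesssim\min\big\{\delta^2k(k/n)^{a/c},\ k\delta^{2+a/\beta_1}\big\},\\
(\delta\log n)^2N(s_*)&\lesssim\big\{(\delta\log n)^2k_2\big\}^{1+c/(2\beta_2)}.
\end{align*}
If $j_n^*=\min(k,k_1)$, the first line tends to zero, and it bounds $H_1+H_2$ up to a constant. If $j_n^*=\max(k_2,m^*)$, the last two lines tend to zero, and the second bounds $H_1$. In that case either $s_2\ge s_*$, so that the third line bounds $H_2$, or $s_2\ge t-1$, so that $N(s_2)\lesssim ke^{-as_2}$ and the second line bounds $H_2$.\hfill$\square$

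\subsection{Proof of Theorem \ref{premium}}
Write $y:=\log x_n$, and note that $\sqrt k\,\sigma_n\gtrsim t-u\to\infty$. Fix $z'>z$. Repeat the construction in the proof of Theorem \ref{main}(i) with $\eta_i^\pm=0$, $v=u$ and $h(s)=d(s-u-1/c)$, where now $d,d'$ are any real numbers with $\ol k(d^2/c^2+d'^2/b^2)=z'^2$. Its estimates hold with $|d|,|d'|$ in place of $d,d'$. So the errors of any test between $P_\pm$ add up to at least $2\Phi(-z')+o(1)$.

Both $f_\pm$ are exactly exponential on $[0,\infty)$, and $\vartheta_\pm=1+O(k^{-1/2})$ by \eqref{Delta}. The two premiums therefore satisfy
\[
\log\{\Pi_-(x_n)/\Pi_+(x_n)\}=2\{d(y-u)+d'(y-t)\}+O(k^{-1/2}).
\]
The maximum over $(d,d')$ is $2z'\sigma_n(1+o(1))$. Comparing $\log\wt\Pi$ with the midpoint and letting $z'\downarrow z$ proves the lower bound.

For the upper bound, $e^{-\beta u}=o(k^{-1/2})$ because $k\ll\min(k_1,k_2)$. By \eqref{model}, up to factors $1+o(k^{-1/2})$, uniformly in $s\ge u-O(1)$,
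\[
\Pi(e^s)=\frac{A_Pe^{(1-a_P)s}}{a_P-1},\qquad P(S>s)=\kappa_Pe^{-c_Ps},\qquad D(s)=B_Pe^{-b_Ps},
\]
\[
D(s)-P(T>s)=\int_s^\infty(1-K)(-dD)=\frac{b_P}{a_P}P(S>s).
\]
Both $n\ol F(X_{n-k:n})$ and $n\ol G(Y_{n-k:n})$ are $k+O_P(\sqrt k)$. Also $\wh m=n\ol F(Y_{n-k:n})+O_P(\sqrt k)$, since the uniform tail empirical process is bounded in probability. Hence, up to factors $1+O_P(k^{-1/2})$,
\[
n\kappa_P=kX_{n-k:n}^{c_P},\qquad nB_P=(k+b_P\wh m/a_P)\,Y_{n-k:n}^{b_P}.
\]
As $A_P=c_P\kappa_P/(a_PB_P)$, we obtain
\[
\log\frac{\wh\Pi(x_n)}{\Pi(x_n)}=-(\wh c-c_P)(y-u)+(\wh b-b_P)(y-t)+O_P(k^{-1/2}).
\]
Parts (ii) and (iii) of Lemma \ref{hill} complete the proof.\hfill$\square$\bigskip

\noindent\textbf{Concluding notes}\medskip

\noindent Over the classes \eqref{model}, the estimator \eqref{bmn} makes the best use of its data while its biases are negligible. When $\beta_2<\beta_1$, the rate $k_2^{-1/2}$ can be beaten from $\mathcal T_k$ exactly when $m\gg k_2$, that is, when the ranges of the two sets of top observations overlap enough. These are minimax statements over envelope classes, so they do not exclude better rates under a parametric form for the second-order terms. We have not treated adaptation to unknown $\beta_i$ and $L_i$, nor the exact constant when $\wh R$ is observed.

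\section{\textbf{Appendix}}

\noindent In Lemma \ref{opt}, $\theta$ may be replaced by a sequence tending to it, and $k$ by an equivalent real sequence.

\begin{lemma}\label{opt}
Under \eqref{k}, the maximizer in \eqref{omega} is unique, $J(d)=d^2V/c$, and
\begin{equation}\label{kkt}
kd'/b^2=d\mu/c,\qquad z^2=J(d)+kd'^2/b^2=(d^2V+dd'\mu)/c .
\end{equation}
Moreover, $\mu\asymp V\asymp N(v)\asymp d^{-2}\asymp\omega_n^{-2}\asymp j_n$ and $v\asymp\log n$. In particular, $\omega_n=O((\log n)^{-7/2})$.
\end{lemma}

\begin{proof}
The function $J$ is strictly convex and continuously differentiable, with $J(0)=J'(0)=0$. So the maximizer is unique and positive, the constraint is active, and $J'(d)=2kd'/b^2$. Substituting $j=N(s)$ gives $J(d)=d^2V/c$ and $J'(d)=2d\mu/c$, whence \eqref{kkt}. By \eqref{Gamma}, $1-e^{-\beta(s-v)}\le w'(s)\le1$ for $s>v$. Thus $\mu\asymp V\asymp N(v)\le k$. Then \eqref{kkt} gives $d'\lesssim d$ and $d^2N(v)\asymp1$.

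Recall that $(k_i/n)^{\rho_i}=k_i^{-1/2}$. For $j\le j_n$ we have $g(j)\lesssim j_n^{-1/2}$, because $j_n\le k_1$ and either $j_n\le m$ or $j_n\le k_2$. Hence $d\lesssim j_n^{-1/2}$. If $2j_n\le j\le k$, then $j_n$ equals $k_1$ or $\max(k_2,m)$, and in either case $g(j)\gtrsim j_n^{-1/2}$. Hence $J(\epsilon j_n^{-1/2})\le2\epsilon^2/c^2$ for small $\epsilon$, and $\omega_n\gtrsim j_n^{-1/2}$.

Finally, $N(v)\asymp j_n$ and $1\le j_n\le k_1$ imply $v\asymp\log n$.
\end{proof}

\begin{lemma}\label{stable}
If $\wt\theta=\theta+O((\log n)^{-2})$ and $\wt k\sim k$, the corresponding value of \eqref{omega} satisfies $\wt\omega_n\sim\omega_n$.
\end{lemma}

\begin{proof}
We have $\wt m\sim m$, $\wt\lambda_i\to\lambda_i$ and $(\wt\rho_i-\rho_i)\log n\to0$. Also $1-x^{r'}\le\max(1,r'/r)(1-x^r)$ for $0<x<1$ and $r,r'>0$. Fix $0<\epsilon<1/4$. For large $n$ it follows that $(1-\epsilon)k\le\wt k$ and $\wt g((1-\epsilon)j)\le(1+\epsilon)g(j)$ for $1\le j\le k$. Since $(1-\epsilon)(1+\epsilon)^2>1+\epsilon/2$,
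\[
\wt J((1+\epsilon)y)\ge(1+\epsilon/2)\big(J(y)-y^2/c^2\big),\qquad y\ge0 .
\]
As $\wt d\to0$, the pair $(\wt d,\wt d')/(1+\epsilon)$ is eventually admissible in \eqref{omega}. So $\wt\omega_n\le(1+\epsilon)\omega_n$. Now exchange the two problems.
\end{proof}

\begin{lemma}\label{complete}
Let $f,D$ be given on $[0,\infty)$ by \eqref{model}, with the $\eta_i$ within their envelopes. If the parameters are close enough to $\theta$ and $\sup|\eta_i|$ is small enough, then $f,D$ come from a model in $\M$.
\end{lemma}

\begin{proof}
Under these conditions $D$ is decreasing and $\int_0^\infty|\eta_i|$ is small. So $q:=1-\int_0^\infty f$ is close to $1-A>0$, and $r:=1-qD(0)-\int_0^\infty fD\ge1-D(0)>0$. For $s\le0$, put $K(s):=qe^s$ and $D(s):=D(0)+(2r/q)(1-e^s)$. Then $K$ is a continuous df and $\int D\,dK=1$. Take $p:=1/D(-\infty)$ and $\ol\bG(e^s):=pD(s)$.
\end{proof}

\begin{lemma}\label{hill}
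Let $P=P_n\in\M_n(\theta)$, and assume \eqref{k}.
\begin{itemize}
\item[(i)] Let $\theta_n=\theta+O((\log n)^{-2})$. With probability tending to one, the thresholds $u,t$ computed from $(\theta_n,\ol k)$ lie below $S_{n-k:n},T_{n-k:n}$ respectively, and those computed from $(\theta_n,\underline k)$ lie above them.
\item[(ii)] If $j\to\infty$ and $j=o(n)$, then
\begin{align*}
1/\wh\gamma(j)&=c_P+cZ_1/\sqrt j+O_P\big((j/n)^{\beta/c}\big),\\
1/\wh\gamma_2(j)&=b_P+bZ_2/\sqrt j+O_P\big((j/n)^{\min(a,\beta_2)/b}\big),
\end{align*}
where $Z_1$ is a function of the $S_i$ and $(Z_1,Z_2)$ is asymptotically standard normal.
\item[(iii)] Let either $\tau\to\infty$ be deterministic with $k_\tau:=nP(T>\tau)\to\infty$, or $\tau=T_{n-k:n}$ and $k_\tau:=k$. Then
\[
\wh b(\tau)=b_P+bZ_3/\sqrt{k_\tau}+O_P(e^{-\beta_2\tau}),
\]
where $Z_3$ is asymptotically standard normal conditionally on $S_1,\dots,S_n$.
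\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{model}, the expected numbers of exceedances are $\ol k$, respectively $\underline k$, up to a relative error $O(1/\log n+(k/n)^r)=o(\epsilon_n)$, for some $r>0$. Since $k\epsilon_n^2\to\infty$, Chebyshev's inequality applies.

(ii) The hazard rates $h_S,h_T$ of $S,T$ satisfy
\begin{equation}\label{hazard}
\frac1{h_S(s)}=\int_0^\infty\exp\Big\{-c_Py-\int_s^{s+y}(\eta_1+\eta_2)\Big\}dy,\qquad K(s)\le\frac{h_T(s)}{b_P+\eta_2(s)}\le1 ,
\end{equation}
for large $s$. So $h_S=c_P+O(e^{-\beta s})$ and $h_T=b_P+O(e^{-\beta_2s}+e^{-a_Ps})$. The integrals of $h_S$ from $S_{n-j:n}$ to the $j$ larger observations form an ordered standard exponential sample, with mean $\ol E_1$ say. Therefore $\ol E_1/\wh\gamma(j)=c_P+O(e^{-\beta S_{n-j:n}})$. The same argument applies to $T$, with a mean $\ol E_2$. By the inequality in Theorem \ref{indep}, $\ol E_1$ and $\ol E_2$ are asymptotically independent in total variation. The central limit theorem gives the result.

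(iii) Condition on all the $S_i$, on $\tau$, and on the set of indices with $T_i>\tau$. For these indices, the integrals of $b_P+\eta_2$ from $S_i\vee\tau$ to $T_i$ are independent standard exponential variables, with mean $\ol E_3$ say. The lengths of these intervals add up to the denominator of \eqref{bhat}. So $\ol E_3\,\wh b(\tau)=b_P+O(e^{-\beta_2\tau})$. The number of intervals is $k_\tau(1+o_P(1))$, and the central limit theorem applies conditionally.
\end{proof}

\begin{lemma}\label{pl}
Let $r_n(s):=\#\{T_i>s\}-\#\{S_i>s\}$. For a deterministic $t'$ and $s\ge t'$, put
\[
\wh Q(s):=\prod_{t'<T_i\le s}\Big(1-\frac1{r_n(T_i-)}\Big),\qquad Q(s):=\frac{D(s)}{D(t')} .
\]
On $\{r_n(t')\ge1\}$, we have $\E\big[\sup_{s\ge t'}|\wh Q-Q|\ \big|\ r_n(t')\big]\lesssim r_n(t')^{-1/2}$.
\end{lemma}

\begin{proof}
Given the two unordered samples, all pairings that satisfy $S\le T$ in each pair are equally likely. This fact also underlies the test of Efron and Petrosian (1992). To generate such a pairing, take the $T_i$ in increasing order and match each with a uniformly chosen unmatched smaller $S$-value. There are $r_n(T_i-)$ choices, whatever the earlier ones were. So an $S$-value below $t'$ that is unmatched at $t'$ is still unmatched at $s$ with probability $\wh Q(s)$.

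Hence $\wh Q(s)$ is the conditional mean of $\wt Q(s):=\#\{S_i\le t',T_i>s\}/r_n(t')$ given the unordered samples. Given $r_n(t')$, the function $\wt Q$ is the empirical survival function of $r_n(t')$ independent variables with survival function $Q$. Apply the inequalities of Jensen and of Dvoretzky, Kiefer and Wolfowitz.
\end{proof}

\begin{lemma}\label{poisson}
Let finite intensities $\Lambda,\Lambda_\pm$ and a function $\psi$, all depending on $n$, satisfy
\[
\int\psi^2\Lambda\to z^2,\qquad\int|\psi|^3e^{|\psi|}\Lambda\to0,\qquad\int\big(\sqrt{\Lambda_\pm}-\sqrt{\Lambda e^{\pm\psi}}\big)^2\to0 .
\]
For any test between the Poisson processes with intensities $\Lambda_+$ and $\Lambda_-$, the error probabilities add up to at least $2\Phi(-z)+o(1)$.
\end{lemma}

\begin{proof}
Two Poisson laws with intensities $\Lambda_1,\Lambda_2$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{\Lambda_1}-\sqrt{\Lambda_2})^2\}$. We may thus assume that $\Lambda_\pm=\Lambda e^{\pm\psi}$. The log-likelihood ratio is then $2\sum\psi-2\int\Lambda\sinh\psi$, where the sum runs over the points of the process. Under $\Lambda_\pm$, its mean tends to $\pm2z^2$ and its variance to $4z^2$. The third-moment condition makes it asymptotically normal, and the Neyman--Pearson lemma concludes the proof.
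\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. 95, 473--480.

Benchaira, S., Meraghni, D., Necir, A., 2015. On the estimation of the extreme value index for randomly right-truncated data and application. arXiv:1502.08012.

Benchaira, S., Meraghni, D., Necir, A., 2016. Tail product-limit process for truncated data with application to extreme value index estimation. Extremes 19, 219--251.

Carpentier, A., Kim, A.K.H., 2015. Adaptive and minimax optimal estimation of the tail coefficient. Statist. Sinica 25, 1133--1144.

Cs\"org\H{o}, S., Deheuvels, P., Mason, D., 1985. Kernel estimates of the tail index of a distribution. Ann. Statist. 13, 1050--1077.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238--270.

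Drees, H., 2001. Minimax risk bounds in extreme value theory. Ann. Statist. 29, 266--294.

Efron, B., Petrosian, V., 1992. A simple test of independence for truncated data with applications to redshift surveys. Astrophys. J. 399, 345--352.

Gardes, L., Stupfler, G., 2015. Estimating extreme quantiles under random truncation. TEST 24, 207--227.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. 12, 1079--1084.

Keiding, N., Gill, R.D., 1990. Random truncation models and Markov processes. Ann. Statist. 18, 582--602.

Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. Mon. Not. R. Astron. Soc. 155, 95--118.

Novak, S.Y., 2014. Lower bounds to the accuracy of inference on heavy tails. Bernoulli 20, 979--989.

Roos, B., 1999. On the rate of multivariate Poisson convergence. J. Multivariate Anal. 69, 120--134.

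Stupfler, G., 2019. On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. Extremes, doi:10.1007/s10687-019-00351-5.

Weissman, I., 1978. Estimation of parameters and large quantiles based on the $k$ largest observations. J. Amer. Statist. Assoc. 73, 812--815.

Worms, J., Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. Statist. Probab. Lett. 109, 106--117.

Zhou, Z., 2026. Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\par}

\end{document}
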